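\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Calibrated Forecasts: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hart used the minimax theorem to show that a forecaster can hold the expected
calibration error to $1/N$ after $N^{3}$ periods. We obtain the same bound
from a two-step forecasting rule, whose analysis comes down to expanding one
square.
\end{abstract}

Every evening a forecaster states the chance of rain for the next day. Her
forecasts are \emph{calibrated} if, over time, it rains on about $30\%$ of the
days for which she said $30\%$, and likewise for the other numbers that she
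uses.

Foster and Vohra (1998) discovered that a forecaster who randomizes can
achieve this against arbitrary weather. Two of the many later proofs stand out
for their simplicity. Foster and Hart (2021), simplifying Foster (1999), give
an explicit procedure that mixes two adjacent forecasts. Hart (2022) finds a
good reply to each mixed strategy of an adversarial ``rainmaker'' and then
invokes the minimax theorem. His proof yields no procedure, but it gives a
clean bound: an expected error of at most $1/N$ once $N^{3}$ periods have
passed.

We prove Hart's theorem, with the same grid and the same constants, using no
minimax theorem, no approachability theorem, and no law of large numbers. The
forecaster keeps one account for each possible forecast. Each day she computes
a provisional number $p$, rounds it at random to a forecast $c$, and, after
seeing the weather $a\in\{0,1\}$, adds $a-p$ to the account of $c$. The point
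is that \emph{the random draw decides which account changes, but not by how
much}. If $p$ is chosen so that the account drawn has an expected balance of
zero, then, rain or shine, the sum of the squared balances grows in
expectation by just $(a-p)^{2}$. The balances therefore stay small, and this
gives calibration.

The ingredients all have precedents. Controlling a sum of squares in this way
is the ``forecast hedging'' of Foster and Hart (2021). Solving for a
provisional forecast and rounding it at random is due to Kakade and Foster
(2008). The correction term $1/2-p$ used below, with the identity that
explains it, comes from the K29$^{\ast}$ algorithm of Vovk (2007). The
accounts are the auxiliary sums $\widetilde{G}(d)$ of Hart (2022), with the
forecaster's own number $p$ in place of the true probability of rain. Our
contribution is a way of combining these that leaves almost nothing to
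estimate; Remarks (a) and (b) make the comparison and mention further related
work.

The choice of $p$ rests on the following standard observation.

\begin{lemma}[Hedging]
\label{l:hedge}Let $f:[0,1]\rightarrow\mathbb{R}$ be continuous. Let $p$ be
the smallest point at which $f\leq0$, or $p=1$ if there is no such point. Then
$(a-p)f(p)\leq0$ for every $a\in[0,1]$.
\end{lemma}

Indeed, $f(p)>0$ is possible only when $p=1$, and, by continuity, $f(p)<0$ is
possible only when $p=0$.

For an illustration, let the available forecasts be $5\%,15\%,\ldots,95\%$,
and suppose that the account of $65\%$ stands at $+3$ and that of $75\%$ at
$-1$. The line through these two balances crosses zero at $p=72.5\%$. Rounding
this $p$ without bias gives $65\%$ with probability $1/4$ and $75\%$ with
probability $3/4$. The balance $x$ that is drawn thus has mean zero, and so
$(x+a-p)^{2}-x^{2}$ has mean $(a-p)^{2}\leq1$ for both values of $a$. This
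rule would give an error of $10\%$ after $4000$ days. Aiming at a mean balance
of $p-1/2$ instead of zero lowers the bound from $1$ to $1/4$, and the number
of days to $1000$.

\bigskip

We turn to the precise statement and its proof.

Fix a positive integer $N$, and let $D:=\{(2i-1)/(2N):i=1,\ldots,N\}$. In
period $t=1,2,\ldots$ the rainmaker picks the \emph{weather} $a_{t}\in\{0,1\}$
and, simultaneously, the forecaster picks a \emph{forecast} $c_{t}\in D$. Both
know the history $h_{t-1}=(a_{1},c_{1},\ldots,a_{t-1},c_{t-1})$. If $d$ is
announced in $n(d)$ of the first $T$ periods, and it rains in a fraction
$\overline{a}(d)$ of these, then the \emph{calibration score}
is\footnote{A forecast that is never used contributes zero.}
\[
K_{T}:=\sum_{d\in D}\frac{n(d)}{T}\,\left\vert \overline{a}(d)-d\right\vert
=\frac{1}{T}\sum_{d\in D}\left\vert \sum_{t=1}^{T}\mathbf{1}_{c_{t}=d}
\,(a_{t}-c_{t})\right\vert .
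\]

\begin{theorem}[Calibration; Hart 2022]
\label{th}For every $T\geq N^{3}$ the forecaster has a mixed strategy under
which $\E[K_{T}]\leq1/N$, whatever mixed strategy the rainmaker uses.
\end{theorem}

The \emph{random rounding} $c\in D$ of a number $p\in[0,1]$ is the usual one.
If $p=d+\lambda/N$ lies between the grid points $d$ and $d+1/N$, then
$c=d+1/N$ with probability $\lambda$ and $c=d$ otherwise, so that
$\E|c-p|=2\lambda(1-\lambda)/N$. If $p\leq\min D$ or $p\geq\max D$, then $c$
is the nearest grid point. In either case
\begin{equation}
\E\left\vert c-p\right\vert \leq\frac{1}{2N}.\label{eq:round}
\end{equation}

The forecaster's \emph{procedure} starts with balances $R_{0}(d)=0$ for all
$d\in D$, and does the following in period $t$.

\begin{enumerate}
\item Let $p_{t}$ be the point given by Lemma \ref{l:hedge} for the
continuous, piecewise linear function
\[
f_{t}(p):=\E_{c}\left[R_{t-1}(c)\right]+\tfrac{1}{2}-p,
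\]
where $\E_{c}$ averages over the random rounding $c$ of $p$.

\item Announce a random rounding $c_{t}$ of $p_{t}$. After seeing $a_{t}$, set
\[
R_{t}(d):=R_{t-1}(d)+\mathbf{1}_{c_{t}=d}\,(a_{t}-p_{t})\qquad(d\in D).
\]
\end{enumerate}

Theorem \ref{th} is immediate from the next proposition, since
$\sqrt{N/T}\leq1/N$ when $T\geq N^{3}$.\footnote{To view the procedure as a
mixed strategy, draw the roundings in advance, independently, one for each of
the finitely many histories of length less than $T$.}

\begin{proposition}
\label{p:main}For every $T\geq1$ and every mixed strategy of the rainmaker,
the procedure satisfies
\[
\E[K_{T}]\leq\frac{1}{2N}+\frac{1}{2}\sqrt{\frac{N}{T}}.
\]
\end{proposition}

\begin{proof}
By averaging, we may assume that the rainmaker's strategy is pure. The history
$h_{t-1}$ then determines $R_{t-1}$, $p_{t}$, and $a_{t}$, and only $c_{t}$ is
left to chance.

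Put $S_{t}:=\sum_{d}R_{t}(d)^{2}$. In period $t$ only the account of $c_{t}$
changes, so, using $a_{t}^{2}=a_{t}$,
\begin{align}
S_{t}-S_{t-1} & =2(a_{t}-p_{t})R_{t-1}(c_{t})+(a_{t}-p_{t})^{2}\nonumber\\
& =2(a_{t}-p_{t})\left(R_{t-1}(c_{t})+\tfrac{1}{2}-p_{t}\right)
+p_{t}(1-p_{t}).\label{eq:square}
\end{align}
Averaging over $c_{t}$ and applying Lemma \ref{l:hedge} gives
\[
\E[S_{t}-S_{t-1}\mid h_{t-1}]=2(a_{t}-p_{t})f_{t}(p_{t})+p_{t}(1-p_{t})
\leq\tfrac{1}{4},
\]
and hence $\E[S_{T}]\leq T/4$.

Since $a_{t}-c_{t}=(p_{t}-c_{t})+(a_{t}-p_{t})$, the triangle inequality,
followed by (\ref{eq:round}) and the Cauchy--Schwarz inequality, yields
\begin{align*}
T\,\E[K_{T}] & \leq\sum_{t=1}^{T}\E\left\vert p_{t}-c_{t}\right\vert
+\sum_{d\in D}\E\left\vert R_{T}(d)\right\vert \\
& \leq\frac{T}{2N}+\sqrt{N\,\E[S_{T}]}\;\leq\;\frac{T}{2N}+\frac{\sqrt{NT}}{2}.
\end{align*}
Now divide by $T$.
\end{proof}

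\bigskip

\noindent\textbf{Remarks. }\emph{(a)} The last paragraph of the proof follows
Hart (2022). The saving lies in the bound $\E[S_{T}]\leq T/4$. Hart reaches
its counterpart by conditioning a known mixed strategy of the rainmaker on the
history and checking that the resulting martingale differences are orthogonal.
He then needs the minimax theorem for the $T$-period game to remove the
assumption that the strategy is known. Lemma \ref{l:hedge} and identity
(\ref{eq:square}) replace all three steps, and they also exhibit the strategy.

\emph{(b)} Foster and Hart (2021, Section 1.2) hedge the actual gaps $G(d)$,
which accumulate $a_{t}-c_{t}$. Both factors of their cross term
$G(c_{t})(a_{t}-c_{t})$ depend on the draw, and so a remainder survives the
averaging. As they note, this leads to an error of order $1/\sqrt{N}$; to
reach $1/(2N)$ in the limit they pass to the ratios $G(d)/n(d)$, whose
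denominators change over time. Our proof has neither the remainder nor the
ratios.

Kakade and Foster (2008) and Perdomo and Recht (2025) round the output of a
deterministic forecaster, and then need a separate probabilistic argument for
the rounding noise. Our accounts record the realized roundings, so
(\ref{eq:square}) already includes that noise.

Squared sums of residuals over realized bins also appear in Roth (2022,
Section 3.4), who mixes two nearby points on opposite sides of a bin boundary,
and in Zhang (2026), who uses a Blackwell-type step to produce substitutes for
the unknown rain probabilities. We know of no earlier analysis of an explicit
procedure that reaches the threshold $N^{3}$ of Theorem \ref{th}.

\emph{(c)} The procedure does not depend on $T$, so one strategy serves all
$T\geq N^{3}$ at once. It stores $N$ numbers and never mixes more than two
adjacent forecasts. The term $1/(2N)$ in Proposition \ref{p:main} cannot be
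lowered on the grid $D$: if it never rains, then $K_{T}\geq1/(2N)$.

\emph{(d)} On the grid $\{0,1/N,\ldots,1\}$ inequality (\ref{eq:round}) still
holds, and there are $N+1$ accounts. The same proof then gives
$\E[K_{T}]\leq1/N$ for $T\geq N^{3}+N^{2}$, as in Hart's Remark (e).

\emph{(e)} The sharper threshold in Hart's Remark (c) is obtained by weighting
the squares. Let $v(d):=d(1-d)+(N-1)/(4N^{2})$, and use
\[
S_{t}:=\sum_{d\in D}\frac{R_{t}(d)^{2}}{v(d)}\qquad\text{and}\qquad
f_{t}(p):=\E_{c}\left[\frac{R_{t-1}(c)+1/2-p}{v(c)}\right].
\]
The right-hand side of (\ref{eq:square}) is now divided by $v(c_{t})$. For
every $p$ we have\footnote{If $p\leq\min D$ or $p\geq\max D$, then
$p(1-p)\leq c(1-c)\leq v(c)$. Otherwise $N\geq2$ and $p=d+\lambda/N$. Put
$x:=v(d)$, $y:=v(d+1/N)$, and $\delta:=(N-2)/(4N^{2})$; then $x,y\geq3\delta$
and $|x-y|\leq4\delta$. Since $c$ has mean $p$ and variance at most
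$1/(4N^{2})$, we have $p(1-p)\leq\E_{c}[v(c)]-\delta$. It remains to note that
\[
\E_{c}[v(c)]-\frac{1}{\E_{c}[1/v(c)]}
=\frac{\lambda(1-\lambda)(x-y)^{2}}{\lambda x+(1-\lambda)y}
\leq(\sqrt{x}-\sqrt{y})^{2}\leq(\sqrt{7}-\sqrt{3})^{2}\delta\leq\delta,
\]
where the first inequality uses $\lambda x+(1-\lambda)y\geq
\lambda(1-\lambda)(\sqrt{x}+\sqrt{y})^{2}$, a case of Cauchy--Schwarz.}
$p(1-p)\,\E_{c}[1/v(c)]\leq1$, and therefore $\E[S_{T}]\leq T$. By
Cauchy--Schwarz, $\sum_{d}\E|R_{T}(d)|\leq\sqrt{VT}$, where
$V:=\sum_{d}v(d)=N/6+1/4-1/(6N)$. Thus $\E[K_{T}]\leq1/N$ as soon as
$T\geq4N^{2}V=(2/3)N^{3}+N^{2}-(2/3)N$.

\emph{(f)} Taking $N$ close to $T^{1/3}$ gives an error of order $T^{-1/3}$.
With finer grids and far longer arguments one can do better, as Dagan et al.\
(2025) first showed. A recent preprint of Noarov (2026) characterizes the
optimal rate as $T^{-\beta+o(1)}$, with $0.39<\beta<0.42$.

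\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}}

\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and
P. Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential
Calibration,'' in \emph{Proceedings of the 57th Annual ACM Symposium on Theory
of Computing}.

\item Foster, D. P. (1999), ``A Proof of Calibration via Blackwell's
Approachability Theorem,'' \emph{Games and Economic Behavior} 29, 73--78.

\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,''
\emph{Journal of Political Economy} 129, 3447--3490. Section numbers refer to
arXiv:2210.07169.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Hart, S. (2022), ``Calibrated Forecasts: The Minimax Proof,''
arXiv:2209.05863; also in \emph{Matching, Dynamics and Games for the
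Allocation of Resources}, M. A. Khan, N. Sagara, and A. J. Zaslavski
(editors), Springer, 2025, 153--159.

\item Kakade, S. M. and D. P. Foster (2008), ``Deterministic Calibration and
Nash Equilibrium,'' \emph{Journal of Computer and System Sciences} 74,
115--130.

\item Noarov, G. (2026), ``Optimal Sequential Calibration,'' arXiv:2612.31356.

\item Perdomo, J. C. and B. Recht (2025), ``In Defense of Defensive
Forecasting,'' arXiv:2506.11848.

\item Roth, A. (2022), \emph{Uncertain: Modern Topics in Uncertainty
Estimation}, lecture notes, University of Pennsylvania.

\item Vovk, V. (2007), ``Non-asymptotic Calibration and Resolution,''
\emph{Theoretical Computer Science} 387, 77--89; arXiv:cs/0506004.

\item Zhang, Z. (2026), ``Efficient Sequential Calibration with
$O(T^{2/3-\epsilon})$ Error Bound,'' arXiv:2607.12928.

\end{list}

\end{document}
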